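\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\fin}{\mathrm{end}}
\newcommand{\PEEL}{\textnormal{\texttt{PEEL}}}

\title{Near-optimal planning for bandits that rot with both time and use}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommended item can lose value for two reasons at once: it ages (restless decay) and it wears out with use (rested decay). When only one effect is present, the greedy oracle is optimal. When both are, \citet{seznec2020} showed that the greedy oracle and every learner suffer linear regret, and left open whether an optimal policy can be computed even when the rewards are known. We determine the approximability of this problem. Exact planning is strongly NP-hard, but a $(1-\eps)$-optimal policy for $K$ arms and horizon $T$ can be computed with $f(\eps)K^2\log^2T$ operations. The decay with time is what makes near-optimal planning possible. It yields a polynomial-time approximation scheme under an \emph{arbitrary} dependence on the number of pulls, whereas decay with use alone leads to a sharp threshold at $1-1/e$. As a special case we obtain an approximation scheme for the generalized incremental knapsack problem, for which \citet{faenza2023} gave a ratio of $1/2-\eps$ in polynomial time. Finally, we quantify the information that a learner lacks: forecasts reaching from round $t$ to round $\lambda t$ secure a fraction $1-\Theta(1/\log\lambda)$ of the optimal reward.
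\end{abstract}

\section{Introduction}
A sequential learner is judged against the policy it would follow if it knew its environment. In stationary bandits this policy repeats one arm. It is almost as simple in the two standard models of \emph{rotting} bandits. Whether rewards decrease with the number of pulls \citep{heidari2016,levine2017,seznec2019} or with time \citep{seznec2020}, it is optimal to take the best available reward at each round.

Applications seldom separate the two effects. A news article gets older whether or not it is displayed, and readers tire of it when it is. \citet{seznec2020} model this by a mean reward $\mu_i(t,n)$ that decreases both in the round $t$ and in the number $n$ of earlier pulls. They ask whether the optimal policy is tractable and whether a learner can compete with it. They answer the second question in the negative, and they show that the greedy oracle does not answer the first. The difficulty is that a poor reward about to expire may deserve priority over a good one that can wait. We settle the first question and then return to the second. Two lines of work are relevant.

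\paragraph{Planning in non-stationary bandits}
\citet{immorlica2018} give an approximation scheme for recharging bandits, where rewards depend on the delay since the last pull. \citet{kleinberg2026} prove NP-hardness and give an approximation scheme for the related pinwheel problem. \citet{genalti2024} interpolate between rested and restless rotting through a graph of interactions between arms, and show that planning in their model is NP-hard. \citet{satsangi2026} proves that the greedy policy is optimal for one specific reward depending on both $t$ and $n$. None of these results covers general decreasing functions $\mu_i(t,n)$. For those, the best ratio we know how to extract from existing methods is $1-1/e$, by the rounding of \citet{dobzinski2006} and \citet{feige2009}.

\paragraph{Scheduling and incremental knapsack}
The pulls of an arm form a chain of unit jobs, and scheduling chains against deadlines is NP-hard \citep{lenstra1980}. If each arm has a single rewarded pull, we get the \emph{generalized incremental knapsack} problem: items are inserted in a growing knapsack, for a profit that depends on the item and on its insertion date. When profits are the product of an item factor and a date factor, the problem is strongly NP-hard \citep{bienstock2013} and has an approximation scheme \citep{aouad2023}. For general profits, \citet{faenza2023} obtain a ratio of $1/2-\eps$ in polynomial time and $1-\eps$ in quasi-polynomial time. To our knowledge, the existence of a polynomial-time scheme has remained open.

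\medskip\noindent We prove the following results (see Table~\ref{tab}).
\begin{itemize}
\item With both decays, exact planning is strongly NP-hard (Section~\ref{sec:setup}). Our algorithm \PEEL{} (Section~\ref{sec:algo}) is an efficient approximation scheme whose cost is polylogarithmic in the horizon (Section~\ref{sec:both}). Its analysis also shows how much foresight a learner needs.
\item Decay with time suffices for a polynomial-time approximation scheme, whatever the effect of the pulls (Section~\ref{sec:time}). This is our most general result, and it contains generalized incremental knapsack.
\item Decay with use does not suffice: the best polynomial-time ratio is then $1-1/e$ (Section~\ref{sec:use}).
\end{itemize}
The dependence of our running times on $\eps$ is large, and we make no claim of practicality.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Effect of time & Effect of use & Achievable & Not achievable\\
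\midrule
decreasing & decreasing & EPTAS & FPTAS, unless P $=$ NP\\
decreasing & arbitrary & PTAS & EPTAS, unless FPT $=$ W[1]\\
arbitrary & decreasing & $1-1/e$ & $1-1/e+\eps$, unless P $=$ NP\\
\bottomrule
\end{tabular}
\caption{Approximability of the optimal policy. In the last row, rounds may be skipped.}
\label{tab}
\end{table}

\section{Planning in decreasing multi-armed bandits}\label{sec:setup}
There are $K$ arms and $T\ge2$ rounds. Pulling arm $i$ at round $t$, after $n$ earlier pulls of that arm, gives a mean reward $\mu_i(t,n)\ge0$. We set $\mu_i(t,n)=0$ if $t>T$ or $n\ge T$. Logarithms are in base $2$, and $0<\eps\le1/2$.

\paragraph{Decreasing rewards}
The model of \citet{seznec2020} is the conjunction of two assumptions.
\begin{assumption}[decay with time]\label{as:time}
Every function $\mu_i(\cdot,n)$ is non-increasing.
\end{assumption}
\begin{assumption}[decay with use]\label{as:use}
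Every function $\mu_i(t,\cdot)$ is non-increasing.
\end{assumption}

\paragraph{Planning problem}
Observation noise does not affect the means, so an oracle policy is a \emph{schedule} $\pi\in\{1,\dots,K\}^T$. Let $N_i(t)$ count the pulls of arm $i$ in rounds $1,\dots,t$. We define
\[
J(\pi)\triangleq\sum_{t=1}^T\mu_{\pi(t)}\big(t,N_{\pi(t)}(t-1)\big),\qquad J^\star\triangleq\max_\pi J(\pi).
\]
An approximation scheme returns $\pi$ with $J(\pi)\ge(1-\eps)J^\star$. It is a \emph{PTAS} if it runs in polynomial time for each fixed $\eps$. It is an \emph{EPTAS} if its running time is $f(\eps)$ times a fixed polynomial, and an \emph{FPTAS} if moreover $f$ is polynomial in $1/\eps$.

\paragraph{Input}
Our hardness results hold when $\mu$ is given as a full table of rationals. Our schemes also accept much shorter inputs, with $T$ written in binary, and they output a schedule as a list of runs of identical pulls.

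\paragraph{Exact planning}
We first rule out an exact solution.
\begin{proposition}\label{prop:np}
Under Assumptions~\ref{as:time} and~\ref{as:use}, computing $J^\star$ is strongly NP-hard. There is no FPTAS unless $\mathrm P=\mathrm{NP}$.
\end{proposition}

\section{The \PEEL{} algorithm}\label{sec:algo}
\paragraph{Notation}
Count vectors $x\in\mathbb N^K$ are compared coordinatewise, and $|x|\triangleq\sum_ix_i$. Let $G_p\triangleq\{a2^e:a,e\in\mathbb N,\ a<2^p\}$ be the integers with at most $p$ significant bits, including $0$. Rounding an integer up to $G_p$ multiplies it by at most $1+2^{1-p}$. Each interval $(2^e,2^{e+1}]$ contains at most $2^{p-1}$ points of $G_p$.

\paragraph{Layers}
Different periods of the game compete for the same pulls, since the best pulls of an arm can be collected only once. We remove this competition by changing the accounting. The \emph{layer} of round $t$ is
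\[
g_t(x)\triangleq\sum_ig_{i,t}(x_i),\qquad g_{i,t}(y)\triangleq\sum_{n<y}\big(\mu_i(t,n)-\mu_i(t+1,n)\big).
\]
It measures how much of the value expiring right after round $t$ has been saved by the pulls $x$. Under Assumption~\ref{as:time}, each layer is non-negative and non-decreasing. Thus a pull made for the sake of one layer never harms another.

A \emph{plan} is a non-decreasing family $(X(t))_{t\in I}$ of count vectors, indexed by any set $I$ of rounds, with $|X(t)|\le t$. To \emph{execute} it, we make the pulls of its first vector, then its successive increments, and fill the remaining rounds arbitrarily.

\begin{lemma}\label{lem:layers}
Let $0=N(0)\le\dots\le N(T)$ be any count vectors, and let $t_{i,n}$ be the first $t$ with $N_i(t)>n$. Then
\begin{equation}\label{eq:layers}
\sum_i\sum_{n<N_i(T)}\mu_i(t_{i,n},n)=\sum_{t=1}^Tg_t(N(t)).
\end{equation}
Under Assumption~\ref{as:time}, executing a plan $X$ earns at least $\sum_{t\in I}g_t(X(t))$.
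\end{lemma}

\paragraph{A nested knapsack}
A few layers can be optimized jointly if a small overload is allowed. The next lemma uses a standard rounded dynamic program, in the style of \citet{lampis2014}.

\begin{lemma}\label{lem:knap}
Let $1\le c_1\le\dots\le c_d\le Mc_1$ be integers and $\delta\in(0,1]$. Each arm $i$ chooses integers $0\le x_{i,1}\le\dots\le x_{i,d}$ and receives $v_i(x_i)$, where $v_i$ is coordinatewise non-decreasing. Let $V$ be the maximum of $\sum_iv_i(x_i)$ subject to $\sum_ix_{i,k}\le c_k$ for all $k$. With $K(\delta^{-1}\log(4KM))^{O(d)}$ operations and evaluations of the $v_i$, one can find a choice of value at least $V$ such that $\sum_ix_{i,k}\le(1+\delta)c_k$ for all $k$.
\end{lemma}

\paragraph{Plan Each Epoch by Layers (\PEEL)}
Given an integer $L\ge1$ and a shift $u\in\{0,\dots,L-1\}$, let $\tau_0\triangleq0$ and $\tau_b\triangleq2^{u+(b-1)L}$ for $b\ge1$. \emph{Epoch} $I_b$ consists of the rounds in $(\tau_b,\tau_{b+1}]$. We let each epoch optimize its own layers as if nothing had been pulled before:
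\[
V_b\triangleq\max\Big\{\sum_{t\in I_b}g_t(X(t))\ :\ X\text{ non-decreasing},\ |X(t)|\le t-\tau_b\text{ for }t\in I_b\Big\}.
\]
Averaging over shifts, as in \citet{hochbaum1985}, shows that this forgetting costs little.

\begin{lemma}\label{lem:local}
Under Assumptions~\ref{as:time} and~\ref{as:use}, if $u$ is uniform then $\mathbb E\sum_bV_b\ge(1-2/L)J^\star$.
\end{lemma}

It remains to reduce the number of layers in an epoch. For an integer $m\ge2$, let $\delta\triangleq1/(2m)$ and let $p$ be the least integer with $2^{1-p}\le\delta$. Write $\bar x$ for $x$ rounded up to $G_p$, and define
\begin{equation}\label{eq:round}
\mu^-_i(t,n)\triangleq\mu_i(\psi(t),\bar n),\qquad\psi(t)\triangleq\lfloor(1+\delta)\bar t\rfloor.
\end{equation}
The rewards $\mu^-$ inherit both assumptions, and their layers $g^-_t$ vanish for $t\notin G_p$.

\begin{algorithm}[h]
\caption{\PEEL}
\begin{algorithmic}[1]
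\Require $\mu$, $T$, $\eps$
\State $m\gets\lceil4/\eps\rceil$; $L\gets m$; define $\delta$, $p$ and $\mu^-$ as in \eqref{eq:round}
\For{each shift $u$ and each epoch $I_b$ that meets $G_p$}
\State let $t_1<\dots<t_d$ be the points of $I_b\cap G_p$
\State apply Lemma~\ref{lem:knap} with $c_k=t_k-\tau_b$ and $v_i(x)=\sum_kg^-_{i,t_k}(x_k)$
\EndFor
\State keep the shift with the largest total value
\State make the pulls chosen for each epoch in turn, in the order of $k$; cut or pad to $T$ rounds
\end{algorithmic}
\end{algorithm}

\section{Decay with both time and use}\label{sec:both}
\paragraph{Setup}
Both assumptions hold, and the algorithm may query any value $\mu_i(t,n)$.

\paragraph{Upper bound}
\PEEL{} is an EPTAS, and it reads very little of the table.
\begin{theorem}\label{th:eptas}
Under Assumptions~\ref{as:time} and~\ref{as:use}, \PEEL{} returns a schedule with $J(\pi)\ge(1-\eps)J^\star$. It makes $O(K\eps^{-2}\log^2T)$ queries, and its number of arithmetic operations is at most
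\[
K\log^2T\cdot\big(\eps^{-1}\log 2K\big)^{O(\eps^{-2})}\ \le\ 2^{O(\eps^{-2}\log(1/\eps))}K^2\log^2T.
\]
\end{theorem}

\paragraph{How far ahead must a learner see?}
The impossibility result of \citet{seznec2020} comes from ignorance of future decay, and it holds without noise. Say that a policy has \emph{foresight} $\lambda\ge2$ if, before round $t$, it is told $\mu_i(s,n)$ for all $i$ and all $n<s\le\lambda t$. Here we do not restrict computation.

\begin{theorem}\label{th:foresight}
Under Assumptions~\ref{as:time} and~\ref{as:use}, there is a randomized policy with foresight $\lambda$, which is not given $T$, such that on every instance
\[
\mathbb E J\ge\Big(1-\frac2{\lfloor\log\lambda\rfloor}\Big)J^\star.
\]
Conversely, for every randomized policy with foresight $\lambda$, even one that knows $T$, some two-arm instance satisfies both assumptions and
\[
\mathbb E J\le\Big(1-\frac1{100\lceil\log\lambda\rceil}\Big)J^\star.
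\]
\end{theorem}
Hence, as $\eps\to0$, the foresight needed for a relative loss of $\eps$ is $2^{\Theta(1/\eps)}$, whatever the number of arms.

\section{Decay with time, arbitrary effect of use}\label{sec:time}
\paragraph{Setup}
We keep only Assumption~\ref{as:time}. Rewards may now rise with use, oscillate, or be paid only when a number of pulls is reached. The input is a \emph{sparse table}. It lists in binary the horizon, a set of rounds $\cT$, and sets $\cN_i\subseteq\{0,\dots,T\}$ containing $0$, such that
\[
\mu_i(t,n)=\mu_i(t+1,n)\ \text{ if }t\notin\cT,\qquad\mu_i(t,n)=0\ \text{ if }n+1\notin\cN_i.
\]
It also lists $\mu_i(t,n)$ for $t\in\cT$ and $n+1\in\cN_i$. We call $S$ its length in bits. A full table is a special case, but $T$ may also be exponential in $S$.

\paragraph{Lower bound}
Dropping Assumption~\ref{as:use} has a computational price.
\begin{proposition}\label{prop:w1}
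Under Assumption~\ref{as:time}, there is no EPTAS unless $\mathrm{FPT}=\mathrm W[1]$, even for full tables with entries in $\{0,1\}$.
\end{proposition}

\paragraph{Upper bound}
Every fixed accuracy nevertheless remains reachable in polynomial time.
\begin{theorem}\label{th:ptas}
Under Assumption~\ref{as:time}, a deterministic algorithm computes from a sparse table a schedule with $J(\pi)\ge(1-\eps)J^\star$, in time $S^{(1/\eps)^{O(1/\eps)}}$.
\end{theorem}

In generalized incremental knapsack, items have positive integer weights $w_i$ and periods have integer capacities $W_1\le W_2\le\cdots$. Inserting item $i$ at period $k$ earns an arbitrary profit $p_{ik}\ge0$. Each item is inserted at most once, and the items inserted up to period $k$ must weigh at most $W_k$.
\begin{corollary}\label{cor:gik}
The generalized incremental knapsack problem has a PTAS.
\end{corollary}

\subsection*{Proof sketch (full proofs in Appendix~\ref{app:time})}
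\PEEL{} pays for its overload by erasing a few pulls. Without Assumption~\ref{as:use}, one missing pull can destroy the whole value of an arm, so we erase entire arms instead. This frees time reliably only when the pulls are spread over many arms.

We therefore measure progress by the scale $r$ at which the optimal counts are spread, rather than by the round. Erasing a random $\eps$-fraction of the arms is likely to free a few multiples of $r$ rounds. Only a bounded number of arms have counts much larger than $r$, and we track those exactly. A \emph{stage} ends when $r$ has grown by a large constant factor. Within a stage, the untracked arms form a nested knapsack of bounded dimension. Their pulls fit in the slack of the next stage, and the layers are monotone, so the next stage can forget them. Stages then communicate through a bounded number of counts, and a longest-path computation joins them. Carrying a few exceptional items between separated scales is an idea also used by \citet{faenza2023}. Here the layers allow each stage to span only a constant range of scales.

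\section{Decay with use, arbitrary effect of time}\label{sec:use}
\paragraph{Setup}
We keep only Assumption~\ref{as:use}, and $\mu$ is a full table. Extra pulls can now be harmful, so we assume that one arm is identically zero. Equivalently, rounds may be skipped.

\paragraph{Theoretical guarantees}
The layers are no longer monotone, and no approximation scheme exists.
\begin{theorem}\label{th:use}
In this setting, a schedule with $J(\pi)\ge(1-1/e)J^\star$ can be computed in polynomial time. Achieving any constant ratio above $1-1/e$ is NP-hard.
\end{theorem}
The algorithm is the rounding of \citet{dobzinski2006} and \citet{feige2009}, specialized to our problem. The hardness follows by a reduction from the welfare problem of \citet{khot2008}.

\appendix
\section{Outline}
\begin{itemize}
\item Appendix~\ref{app:np} proves that exact planning is hard.
\item Appendix~\ref{app:tools} proves the two lemmas shared by our schemes.
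\item Appendix~\ref{app:both} analyzes \PEEL{} and policies with foresight.
\item Appendix~\ref{app:time} treats decay with time.
\item Appendix~\ref{app:use} treats decay with use.
\end{itemize}

\section{Exact planning is hard: Proposition~\ref{prop:np}}\label{app:np}
\begin{proof}
We adapt the reduction of \citet{bienstock2013} so that it satisfies Assumption~\ref{as:use}. In \textsc{3-Partition}, we are given integers $a_1,\dots,a_{3k}\in(W/4,W/2)$ of sum $kW$, and we ask for a partition into $k$ sets of sum $W$. This problem is strongly NP-complete \citep{garey1979}. Let $T=kW$ and
\[
\mu_i(t,n)=\begin{cases}kW&\text{if }n<a_i-1,\\ a_i\cdot\#\{j\le k:t\le jW\}&\text{if }n=a_i-1,\\0&\text{otherwise.}\end{cases}
\]
Both assumptions hold because $ka_i\le kW$. For a schedule, let $A_j\triangleq\{i:N_i(jW)\ge a_i\}$. These sets are nested and $\sum_{i\in A_j}a_i\le jW$. Hence
\[
J(\pi)\le kW\sum_i(a_i-1)+\sum_{j=1}^k\sum_{i\in A_j}a_i\le kW\sum_i(a_i-1)+\sum_{j=1}^kjW.
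\]
If the last bound is attained, the sets $A_j\setminus A_{j-1}$, with $A_0=\emptyset$, form the required partition. Conversely, given a partition, pulling each arm $a_i$ times, one part after another, attains the bound. All rewards are polynomially bounded integers, so an FPTAS would compute $J^\star$ exactly.
\end{proof}

\section{Layers and nested knapsacks: Lemmas~\ref{lem:layers} and~\ref{lem:knap}}\label{app:tools}
\begin{proof}[Proof of Lemma~\ref{lem:layers}]
Since $\mu_i(T+1,n)=0$, telescoping gives
\[
\mu_i(t_{i,n},n)=\sum_{t=1}^T\big(\mu_i(t,n)-\mu_i(t+1,n)\big)\one\{n<N_i(t)\}.
\]
Summing over $i$ and $n$ proves \eqref{eq:layers}. For the counts of a schedule, the left side of \eqref{eq:layers} is its reward. When a plan is executed, the counts equal $X(t)$ after $|X(t)|\le t$ rounds. So $N(t)\ge X(t)$ for $t\in I$, and the claim follows because the layers are non-negative and non-decreasing.
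\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:knap}]
Place the arms at the leaves of a binary tree of height $\ell=\lceil\log K\rceil$. Let $a\triangleq\lceil\delta c_1/(3K)\rceil$, and let $p$ be the least integer with $2^{1-p}\le\delta/(6(\ell+1))$. The set $G\triangleq aG_p\cap[0,2c_d]$ has $O(\delta^{-1}(\ell+1)\log(6KM/\delta))$ elements.

We fill a table indexed by $y\in G^d$ at every node. At leaf $i$, set $F(y)=v_i(x)$ with $x_k=\min_{k'\ge k}y_{k'}$. This $x$ is the largest non-decreasing vector below $y$. At a node whose children have tables $F'$ and $F''$, set
\[
F(y)=\max\{F'(y')+F''(y''):y',y''\in G^d,\ y'+y''\le y\}.
\]
Every entry $F(y)$ is the value of a choice with total load at most $y$. We return the choice of the best root entry with $y\le(1+\delta)c$. The cost is $O(Kd|G|^{2d})$.

Now take an optimal choice $(x_i)$. Label leaf $i$ by $x_i$ rounded up to $aG_p$. Label each other node by the sum of its children's labels, again rounded up to $aG_p$. Rounding the leaves to multiples of $a$ adds at most $K(a-1)\le\delta c_1/3$ to each coordinate in total. The remaining roundings multiply it by at most $(1+2^{1-p})^{\ell+1}\le e^{\delta/6}\le1+\delta/3$. So the root label is at most $(1+\delta/3)^2c\le(1+\delta)c$, and all labels lie in $G^d$. By induction, the entry at each label is at least the sum of the $v_i(x_i)$ below that node. At the root, this sum is $V$.
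\end{proof}

\section{Analysis for both decays}\label{app:both}
\subsection*{Forgetting and rounding}
\begin{proof}[Proof of Lemma~\ref{lem:local}]
Take an optimal schedule, with counts $N^\star$ and reward $w_t$ at round $t$. By \eqref{eq:layers},
\[
\sum_tw_t=\sum_tg_t(N^\star(t))=J^\star.
\]
Let $\cB$ be the set of rounds in $\bigcup_{b\ge1}(\tau_b,2\tau_b]$. Erase the pulls made in $\cB$, leaving these rounds idle, and call $N\le N^\star$ the new counts. A surviving pull keeps its date and is preceded by no more pulls of its arm than before. Assumption~\ref{as:use} and \eqref{eq:layers} therefore give $\sum_tg_t(N(t))\ge\sum_{t\notin\cB}w_t$.

The rounds of $\cB$ form an initial part of each epoch. For $t\in I_b\setminus\cB$, at least $\tau_b$ earlier rounds are idle, so $|N(t)|\le t-\tau_b$. Thus the family equal to $0$ on $I_b\cap\cB$ and to $N(t)$ on $I_b\setminus\cB$ is admissible for $V_b$. Using $g_t(N(t))\le g_t(N^\star(t))$, we get
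\[
\sum_bV_b\ge\sum_{t\notin\cB}g_t(N(t))\ge J^\star-\sum_{t\in\cB}\big(w_t+g_t(N^\star(t))\big).
\]
Each round belongs to $\cB$ for at most one shift, so the last sum has expectation at most $2J^\star/L$.
\end{proof}

\begin{lemma}\label{lem:round}
Under Assumptions~\ref{as:time} and~\ref{as:use}, the optimal reward for $\mu^-$ is at least $(1-2/m)J^\star$.
\end{lemma}
\begin{proof}
We first round the counts. Let $\mu'_i(t,n)\triangleq\mu_i(t,\bar n)$, and take an optimal schedule for $\mu$. Fix an arm $i$. Let $w_n\triangleq\mu_i(t_{i,n},n)$ for $n<N_i(T)$, and $w_n\triangleq0$ otherwise. This sequence is non-increasing. By Assumption~\ref{as:time}, $\mu'_i(t_{i,n},n)\ge w_{\bar n}\ge w_{\lfloor(1+\delta)n\rfloor}$. Hence
\[
\sum_{n<N_i(T)}\mu'_i(t_{i,n},n)\ge\sum_{n\ge0}w_{\lfloor(1+\delta)n\rfloor}\ge\int_0^\infty w_{\lfloor(1+\delta)x\rfloor}\,dx=\frac1{1+\delta}\sum_nw_n.
\]
So the schedule earns at least $J^\star/(1+\delta)$ under $\mu'$.

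We next round the dates. Erase the residue class of rounds modulo $m$ that earns least under $\mu'$, close the gaps, and pad the end. A surviving pull moves from round $s$ to a round $s'\le s-\lfloor s/m\rfloor$, and its count does not increase. We have $\overline{s'}\le s'+\lfloor s/(2m)\rfloor\le s$, and so
\[
\psi(s')=\overline{s'}+\lfloor\delta\overline{s'}\rfloor\le s'+2\lfloor s/(2m)\rfloor\le s.
\]
Each surviving pull thus earns under $\mu^-$ at least what it earned under $\mu'$. Finally, $(1-1/m)/(1+\delta)\ge1-2/m$.
\end{proof}

\subsection*{The approximation scheme}
\begin{proof}[Proof of Theorem~\ref{th:eptas}]
By Lemma~\ref{lem:knap}, Lemma~\ref{lem:local} applied to $\mu^-$, and Lemma~\ref{lem:round}, the total value $V$ of the retained shift satisfies $V\ge(1-2/m)^2J^\star\ge(1-\eps)J^\star$.

For epoch $b$ and any round $t$, let $X^b(t)$ be the computed vector $(x_{i,k})_i$ for the largest $k$ with $t_k\le t$, or $0$ if there is none. Let $N(t)\triangleq\sum_bX^b(t)$. This family is non-decreasing, $|N(t)|\le(1+\delta)t$, and $\sum_tg^-_t(N(t))\ge V$ by monotonicity of the layers.

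\PEEL{} makes the increments of $N$ in order. Consider the $(n+1)$-th pull of arm $i$, and suppose it first appears in $N(t)$. Its position in the list is at most $\lfloor(1+\delta)t\rfloor\le\psi(t)$. If it is made, it earns at least $\mu_i(\psi(t),n)\ge\mu^-_i(t,n)$. If it is cut by the horizon, then $\psi(t)>T$ and $\mu^-_i(t,n)=0$. Applying \eqref{eq:layers} to $\mu^-$ gives $J(\pi)\ge V$.

We now count operations. The grid has $O(m\log T)$ points up to $T$, so $\mu^-$ is determined by $O(Km^2\log^2T)$ queries. Each value of $g^-_{i,t}$ is a sum over $O(m\log T)$ constant pieces. There are $O(m+\log T)$ calls to Lemma~\ref{lem:knap}, each with $d\le2^pL=O(m^2)$. For $b\ge1$ we have $c_1\ge2^{1-p}\tau_b$ and $c_d\le2^L\tau_b$, while $c_d\le2^L$ for $b=0$. So we may take $M=2^{L+p}$, which gives the first bound. The second follows from $(\ln y)^D\le D!\,y$ for $y\ge1$.
\end{proof}

\subsection*{Foresight}
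\begin{proof}[Proof of Theorem~\ref{th:foresight}]
\emph{The policy.} Let $L=\lfloor\log\lambda\rfloor$ and draw $u$ uniformly. We have $\tau_{b+1}+1\le\lambda(\tau_b+1)$ for all $b\ge0$. Hence, at the first round of epoch $b$, the policy knows every reward in the definition of $V_b$. It does not need $T$, since the layers after $T$ vanish. It computes a maximizer $X$ and makes its increments in order during the epoch. Its counts satisfy $N(t)\ge X(t)$ on $I_b$. By \eqref{eq:layers}, $J\ge\sum_bV_b$, and Lemma~\ref{lem:local} concludes.

\emph{The converse.} Let $L=\lceil\log\lambda\rceil$, $\Lambda=2^L$ and $T=2\Lambda$. For $i^\star\in\{1,2\}$, let $\mu_i(t,n)=0$ if $n\ge\Lambda$, and otherwise
\[
\mu_i(t,n)=\frac3{n+1}+\sum_{k=0}^L\frac{2n+1}{4^k}\one\{t\le2^k,\ n<2^k\}+\frac1\Lambda\one\{t\le\Lambda\text{ or }i\ne i^\star\}.
\]
Assumption~\ref{as:time} is clear. From $n-1$ to $n$, the first term decreases by $3/(n(n+1))$. The second increases by at most $\sum_{k:2^k>n}2\cdot4^{-k}\le8/(3(n+1)^2)$, which is smaller. So Assumption~\ref{as:use} holds.

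Let $x_k\triangleq N_{i^\star}(2^k)/2^k$ and $H\triangleq\sum_{n=1}^\Lambda1/n\le L+1$. Summing the three terms separately gives
\[
J\le6H+\sum_{k=0}^L\big(x_k^2+(1-x_k)^2\big)+x_L+1.
\]
Pulling $i^\star$ for $\Lambda$ rounds and then the other arm gives equality with all $x_k=1$. Thus $J^\star=6H+L+3\le16L$, and
\[
J^\star-J\ge\sum_{k=0}^L2x_k(1-x_k)+1-x_L.
\]
The two instances agree up to round $\Lambda\ge\lambda$. So on one of them, $x_0=0$ with probability at least $1/2$. Suppose $x_0=0$. If $x_L\le1/4$, the loss is at least $3/4$. Otherwise, the first $k$ with $x_k>1/4$ satisfies $x_k\le(1+x_{k-1})/2\le5/8$, and the loss is at least $3/8$. The expected loss is therefore at least $3/16\ge J^\star/(100L)$.
\end{proof}

\section{Analysis for decay with time}\label{app:time}
\subsection*{Lower bound}
\begin{proof}[Proof of Proposition~\ref{prop:w1}]
We reduce from \textsc{Multicolored Clique} with $\kappa\ge3$ colors, which is W[1]-hard \citep{fellows2009}. Number the vertices $1,\dots,U$ and let $k=\binom\kappa2$. Associate a vector to each edge between distinct colors, with two kinds of coordinates.
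\begin{itemize}
\item For each pair of colors, one coordinate indicates the edges of that pair. Its target is $1$.
\item For each ordered triple of distinct colors $(a,b,c)$, one coordinate has target $U$. It equals $v$ on an $ab$-edge and $U-v$ on an $ac$-edge, where $v$ is the endpoint of color $a$. It is $0$ on other edges.
\end{itemize}
A set of $k$ vectors sums to the targets exactly when its edges form a multicolored clique. As in \citet{kulik2010}, we turn equalities into inequalities: for each coordinate $x$ with target $y$, we add a coordinate $U-x$ with target $kU-y$. We now have vectors $x_i\in\{0,\dots,U\}^d$ with $d=O(\kappa^3)$, and targets $y_j\in[0,kU]$. We seek $k$ distinct indices with $\sum_ix_{i,j}\le y_j$ for all $j$.

Let $W=kU+1$, $D_j=jkW+y_j$ and $T=D_d$. Arm $i$ pays $1$ for its pull number $jW+x_{i,j}$ if that pull is made by round $D_j$. All other rewards are $0$. These pull numbers and deadlines increase with $j$, Assumption~\ref{as:time} holds, and $T$ is polynomial. A schedule earns $\sum_j|A_j|$, where $A_j\triangleq\{i:N_i(D_j)\ge jW+x_{i,j}\}$.

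Since $(k+1)jW>D_j$, we have $|A_j|\le k$. Suppose the reward is $kd$, so that all $A_j$ have size $k$. An arm in $A_j\setminus A_{j+1}$ would force $|N(D_{j+1})|\ge k(j+1)W+W>D_{j+1}$. So the $A_j$ all coincide, and $|N(D_j)|\le D_j$ gives $\sum_{i\in A_1}x_{i,j}\le y_j$. Conversely, any such set of $k$ indices defines a plan of value $kd$. An EPTAS run with $\eps=1/(kd+1)$ would thus decide the clique problem in fixed-parameter polynomial time.
\end{proof}

\subsection*{Upper bound}
Let
\[
m\triangleq\lceil3/\eps\rceil,\qquad q\triangleq4m^2,\qquad Q\triangleq6q,\qquad M\triangleq qQ^{m-1}.
\]
For a shift $u\in\{1,\dots,m\}$, define the scales $r_0\triangleq0$ and $r_b\triangleq Q^{u+(b-1)m}$ for $b\ge1$. Then
\begin{equation}\label{eq:scales}
r_1/6\le M,\qquad r_{b+1}/6=Mr_b\quad(b\ge1).
\end{equation}
Let $B=O(\log T)$ be the first index with $r_B/Q>T$, and let $\cN\triangleq\prod_i\cN_i$.

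\paragraph{Checkpoints and segments}
A \emph{checkpoint} is a pair $(t,h)$, where $t\in\{0\}\cup\cT$ and $h\in\cN$ has at most $q$ non-zero entries. Let $t\le t'$. A \emph{segment} of stage $b$ from $(t,h)$ to $(t',h')$ consists of a possibly empty set $I=\{s_1<\dots<s_e\}\subseteq\cT\cap(t,t']$ and of count vectors
\[
h\le X(s_1)\le\dots\le X(s_e)\le X^\fin
\]
such that
\begin{equation}\label{eq:segment}
|X(s)|+r_b\le s\ \ (s\in I),\qquad X^\fin\ge h',\qquad|X^\fin|-|h'|\le r_{b+1}/2.
\end{equation}
Its \emph{score} is $\sum_{s\in I}g_s(X(s))$. The vector $X^\fin-h'$ holds the pulls that are forgotten at the end of the stage.

\begin{lemma}[gluing]\label{lem:glue}
Suppose that for $0\le b<B$ we have a segment $(I_b,X_b)$ of stage $b$ from $(t_b,h_b)$ to $(t_{b+1},h_{b+1})$. Then we can build a schedule whose reward is at least the sum of their scores.
\end{lemma}
\begin{proof}
Let $F_b\triangleq\sum_{a<b}(X_a^\fin-h_{a+1})\ge0$. By \eqref{eq:segment}, $|F_b|\le(r_1+\dots+r_b)/2\le r_b$. Put $X(s)\triangleq F_b+X_b(s)$ for $s\in I_b$, so that $|X(s)|\le s$. The vectors of stage $b$ lie between $F_b+h_b$ and $F_b+X_b^\fin=F_{b+1}+h_{b+1}$, and these bounds are non-decreasing in $b$. Hence $X$ is a plan. Since $X(s)\ge X_b(s)$, Lemma~\ref{lem:layers} concludes.
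\end{proof}

\paragraph{The algorithm}
Fix $u$, a stage $b$, and checkpoints $(t,h)$ and $(t',h')$ with $t\le t'$. A \emph{guess} consists of
\begin{itemize}
\item a possibly empty interval $I=\{s_1<\dots<s_e\}$ of the ordered set $\cT\cap(t,t']$;
\item a set $H$ of at most $q+M$ \emph{tracked} arms, containing the supports of $h$ and $h'$;
\item a non-decreasing map $k:I\to\{1,\dots,M\}$.
\end{itemize}
For each guess we solve two independent problems.

\emph{(a) Tracked arms.} Maximize $\sum_{s\in I}g_s(Y(s))$ over chains $h\le Y(s_1)\le\dots\le Y(s_e)\le Y^\fin$ of vectors of $\cN$ supported on $H$, subject to
\begin{equation}\label{eq:tracked}
|Y(s)|+(k(s)+2)r_b\le s\ \ (s\in I),\qquad Y^\fin\ge h',\qquad|Y^\fin|-|h'|\le r_{b+1}/6.
\end{equation}
This is a longest-path problem on $S^{O(M)}$ states $(s,Y(s))$. We discard the guess if it is infeasible.

\emph{(b) Other arms.} If $b=0$ or all arms are tracked, set $Z=0$. Otherwise, apply Lemma~\ref{lem:knap} to the arms outside $H$ with
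\[
d=M,\qquad c_j=jr_b,\qquad\delta=1/M,\qquad v_i(x)=\sum_{s\in I}g_{i,s}(x_{k(s)}).
\]
Set $Z_i(s)=x_{i,k(s)}$ and $Z_i^\fin=x_{i,M}$ for $i\notin H$, and $Z_i=0$ for $i\in H$. In both cases $|Z(s)|\le(k(s)+1)r_b$ and $|Z^\fin|\le2Mr_b\le r_{b+1}/3$.

Combining these bounds with \eqref{eq:tracked} shows that $X=Y+Z$ satisfies \eqref{eq:segment}, so it is a segment. As $Y$ and $Z$ have disjoint supports, its score is the sum of the values of (a) and (b). We add an arc from $(b,t,h)$ to $(b+1,t',h')$ weighted by this score.

For each $u$, we compute a longest path from $(0,0,0)$ to a node with first coordinate $B$. We glue the best of these paths by Lemma~\ref{lem:glue}. There are $S^{O(M)}$ nodes and guesses, and each call to Lemma~\ref{lem:knap} takes time $S^{O(M\log M)}$. Since $M=m^{O(m)}$, the running time is as stated in Theorem~\ref{th:ptas}.

\paragraph{A good path exists}
Take the counts of an optimal schedule and round each of them down to $\cN_i$. This changes no layer, and the layers outside $\cT$ vanish. We obtain a non-decreasing family $N^\star$ with values in $\cN$ such that
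\[
N^\star(0)=0,\qquad|N^\star(s)|\le s,\qquad\sum_{s\in\cT}g_s(N^\star(s))=J^\star.
\]
Call a count vector $x$ \emph{$r$-spread} if $\sum_i\min(x_i/r,1)\ge q$. This property is preserved when $x$ increases or $r$ decreases. If $x$ is not $r$-spread, fewer than $q$ arms have $x_i\ge r$, and the other arms have total count less than $qr$.

Let $t_0\triangleq0$ and $H_0\triangleq\emptyset$. For $1\le b\le B$, let $t_b$ be the last $t\in\{0\}\cup\cT$ such that $N^\star(t)$ is not $(r_b/Q)$-spread, and let $H_b\triangleq\{i:N^\star_i(t_b)\ge r_b/Q\}$. Then
\begin{equation}\label{eq:light}
|H_b|<q,\qquad\sum_{i\notin H_b}N_i^\star(t_b)<qr_b/Q=r_b/6.
\end{equation}
The $t_b$ are non-decreasing. By the choice of $B$, each $s\in\cT$ lies in exactly one interval $(t_b,t_{b+1}]$ with $0\le b<B$.

For a set $E$ of arms, let $N$ be $N^\star$ with the coordinates in $E$ replaced by $0$. Let $D(s)\triangleq\sum_{i\in E}N_i^\star(s)$ be the number of rounds this frees, and define
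\[
I_b\triangleq\{s\in\cT\cap(t_b,t_{b+1}]:D(s)\ge3r_b\}.
\]
Because $D$ is non-decreasing, $I_b$ is an interval of $\cT$. Moreover,
\begin{equation}\label{eq:slack}
|N(s)|+3r_b\le s\qquad(s\in I_b).
\end{equation}

\begin{lemma}[slack is cheap]\label{lem:slack}
For some $u$ and $E$, $\sum_b\sum_{s\in I_b}g_s(N(s))\ge(1-3/m)J^\star$.
\end{lemma}
\begin{proof}
Draw $u$ uniformly, and independently put each arm in $E$ with probability $1/m$. Fix $s\in\cT$, and let $b$ be the index with $s\in(t_b,t_{b+1}]$. It depends only on $u$. We claim that $\mathbb P(s\notin I_b)\le2/m$.

If $b=0$, then $s\in I_b$. If $b\ge1$, then $N^\star(s)$ is $(r_b/Q)$-spread. Suppose it is not $r_b$-spread. Then $u+(b-1)m$ is the least integer $j\ge0$ for which $N^\star(s)$ is not $Q^j$-spread. This determines $u$, so this case has probability at most $1/m$.

For the remaining shifts, $N^\star(s)$ is $r_b$-spread. Given $u$, the variable $\Xi\triangleq\sum_{i\in E}\min(N_i^\star(s)/r_b,1)$ is a sum of independent terms in $[0,1]$. Its mean is at least $q/m=4m$, and its variance is at most its mean. Since $D(s)\ge r_b\Xi$, Chebyshev's inequality gives
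\[
\mathbb P\big(D(s)<3r_b\mid u\big)\le\mathbb P\big(\Xi<\tfrac12\mathbb E[\Xi\mid u]\ \big|\ u\big)\le\frac4{\mathbb E[\Xi\mid u]}\le\frac1m.
\]
This proves the claim.

Layers are additive over arms, so $\mathbb E\,g_s(N(s))=(1-1/m)g_s(N^\star(s))$. Also,
\[
g_s(N(s))\one\{s\in I_b\}\ge g_s(N(s))-g_s(N^\star(s))\one\{s\notin I_b\}.
\]
Taking expectations and summing over $s$ shows that the inequality of the lemma holds on average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ptas}]
Fix $u$ and $E$ as in Lemma~\ref{lem:slack}. Write $x|_H$ for the vector $x$ with its coordinates outside $H$ set to $0$, and let $h_b\triangleq N(t_b)|_{H_b}$. By \eqref{eq:light}, $(t_b,h_b)$ is a checkpoint. By Lemmas~\ref{lem:glue} and~\ref{lem:slack}, it suffices to find for each $b<B$ an arc from $(b,t_b,h_b)$ to $(b+1,t_{b+1},h_{b+1})$ of weight at least $\sum_{s\in I_b}g_s(N(s))$.

\emph{Stage $b=0$.} Guess $I=I_0$, $k\equiv1$, and $H$ equal to the support of $N(t_1)$. Counts are integers, so \eqref{eq:light} and \eqref{eq:scales} give $|H|\le q+r_1/6\le q+M$. The chain $Y(s)=N(s)$, $Y^\fin=N(t_1)$ satisfies \eqref{eq:tracked}, because $r_0=0$ and by \eqref{eq:light}. Problem (a) therefore has the required value.

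\emph{Stages $b\ge1$.} Guess $I=I_b$ and $H=H_b\cup H_{b+1}$, so that $|H|\le2q\le q+M$. Let
\[
Y(s)=N(s)|_H,\qquad Y^\fin=N(t_{b+1})|_H,\qquad Z^\star(s)=N(s)-Y(s).
\]
For $s\in I_b$, \eqref{eq:light} at index $b+1$ and \eqref{eq:scales} give $|Z^\star(s)|<r_{b+1}/6=Mr_b$. We may therefore guess
\[
k(s)=\max\big(1,\lceil|Z^\star(s)|/r_b\rceil\big).
\]
Then $k(s)r_b\le|Z^\star(s)|+r_b$, and \eqref{eq:slack} gives
\[
|Y(s)|+(k(s)+2)r_b\le|N(s)|+3r_b\le s.
\]
The chain $Y$ starts above $h_b$, and $Y^\fin\ge h_{b+1}$. By \eqref{eq:light}, $|Y^\fin|-|h_{b+1}|<r_{b+1}/6$. So $Y$ is feasible in (a).

For (b), let $(x_{i,j})_i$ be the largest vector among $0$ and the $Z^\star(s)$, $s\in I_b$, whose total is at most $jr_b$. These vectors are non-decreasing in $j$, they respect the capacities $c_j$, and $x_{i,k(s)}\ge Z_i^\star(s)$. Lemma~\ref{lem:knap} thus returns a value of at least $\sum_{s\in I_b}g_s(Z^\star(s))$. Adding the values of (a) and (b) gives the required weight.
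\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gik}]
Let $T$ be the largest capacity, and discard the items heavier than $T$. Give item $i$ an arm with
\[
\mu_i(t,w_i-1)=\max\{p_{ik}:W_k\ge t\}\qquad(1\le t\le T),
\]
and all other rewards equal to $0$. Assumption~\ref{as:time} holds. This is a sparse table of polynomial size, in which $\cT$ is the set of positive capacities and $\cN_i=\{0,w_i\}$.

Given a knapsack solution, pull the arms of its items $w_i$ times each, in order of insertion. An item inserted at period $k$ is finished by round $W_k$ and earns at least $p_{ik}$. Conversely, take a schedule. If arm $i$ receives its $w_i$-th pull at round $t$, insert item $i$ at a period $k$ that maximizes $p_{ik}$ subject to $W_k\ge t$. All items inserted up to period $k$ were finished by round $W_k$, so they weigh at most $W_k$. The profit of this solution is the reward of the schedule. Theorem~\ref{th:ptas} concludes.
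\end{proof}

\section{Analysis for decay with use: Theorem~\ref{th:use}}\label{app:use}
\subsection*{Lower bound}
In the \emph{coverage welfare} problem, there are $K$ items and $P$ players. Player $a$ has a finite set $E_a$ and subsets $A_{a,i}\subseteq E_a$, all given explicitly. Each item goes to at most one player, and we maximize $\sum_a|\bigcup_{i\text{ given to }a}A_{a,i}|$. We use the following theorem of \citet{khot2008}; see also \citet{kapralov2013}. \emph{For every $\eta>0$, there is a constant number of players $P$ for which approximating coverage welfare within $1-1/e+\eta$ is NP-hard.}

\begin{proof}
Take such an instance. We may assume that its optimum $W^\star$ is at least $1$. Let $E=\max_a|E_a|$, $R=\lceil KE/\eta\rceil$ and $w_a=R^{P-a}$. We use one arm per item, plus a zero arm. The horizon consists of phases $a=1,\dots,P$, and phase $a$ contains $w_a$ rounds for each $e\in E_a$. In these rounds,
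\[
\mu_i(t,n)=w_a^{-1}\one\{e\in A_{a,i},\ n<Ew_a\}.
\]
Assumption~\ref{as:use} holds, and $T\le PER^{P-1}$ is polynomial.

Given an allocation, spend the rounds of each covered element $e\in E_a$ on an item of player $a$ that covers it, and skip the other rounds. An item of player $a$ is pulled only in phase $a$, at most $Ew_a$ times. Each covered element then earns $1$, so $J^\star\ge W^\star$.

Conversely, take a schedule. Give item $i$ to the last player $a$, if any, in whose phase it earns a positive reward. It had fewer than $Ew_a$ pulls in earlier phases, each worth at most $1/(Rw_a)$. All these earlier rewards sum to at most $KE/R\le\eta$. In the rounds of $e\in E_a$, the items given to $a$ earn at most $1$, and they earn nothing unless they cover $e$. So the welfare is at least $J(\pi)-\eta$. A planning ratio of $1-1/e+2\eta$ would therefore give a welfare ratio of $1-1/e+\eta$.
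\end{proof}

\subsection*{Upper bound}
\begin{proof}
For each arm, consider the graph with nodes $(t,n)$ and two arcs out of each node with $t\le T$. A waiting arc leads to $(t+1,n)$ with reward $0$, and a pulling arc leads to $(t+1,n+1)$ with reward $\mu_i(t,n)$. Send one unit of flow per arm from $(1,0)$ to the nodes with $t=T+1$. Maximize the total reward, subject to a total pulling flow of at most $1$ in each round. This linear program has polynomial size, and its value is at least $J^\star$.

Decompose each optimal flow into polynomially many paths, and draw one path per arm independently. Let $\rho_{i,t}$ be the reward of the arc drawn for arm $i$ at round $t$. Pull an arm with the largest $\rho_{i,t}$ if this value is positive, and skip the round otherwise. The true count of a non-zero arm never exceeds its count on the path. By Assumption~\ref{as:use}, round $t$ earns at least $\max_i\rho_{i,t}$.

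For $z\ge0$, the probabilities $p_i=\mathbb P(\rho_{i,t}>z)$ sum to at most $1$. Hence
\[
\mathbb P\big(\max_i\rho_{i,t}>z\big)\ge1-e^{-\sum_ip_i}\ge(1-1/e)\sum_ip_i.
\]
Integrating over $z$ and summing over $t$ gives $\mathbb E\sum_t\max_i\rho_{i,t}\ge(1-1/e)J^\star$. This expectation is computable in polynomial time, also after some of the paths are fixed. Fixing them one at a time by conditional expectations makes the algorithm deterministic.
\end{proof}

\end{document}
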